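# Consecutive degenerate pivots under pricing rules for the network simplex algorithm: an exact deterministic bound and a near-linear randomized bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider an uncapacitated minimum cost flow problem with real costs, and a feasible basis with $k$ degenerate arcs. We study *pricing rules*. Such a rule learns about nonbasic arcs only by reading the sign and exponent of a reduced cost or by a linear test on two reduced costs, and the number of these queries per pivot is bounded independently of the costs. We prove that the best worst-case number of consecutive degenerate pivots for a deterministic pricing rule, started at a strongly feasible basis, is exactly $k(k+1)/2$. Thus the bound of Goldfarb, Hao and Kai is optimal in this class. We then give a randomized pricing rule, which also chooses the leaving arc, with $O(k\log^5 k)$ expected consecutive degenerate pivots from any feasible basis. Its deterministic version makes at most $7k$ on planar networks.

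*Keywords*: Network simplex algorithm; Degeneracy; Stalling; Lower bound; Randomized pivot rule.

## 1 Introduction

At a degenerate flow the network simplex algorithm can change its basis many times without changing the flow. We call a maximal sequence of such pivots a *stall*. Cunningham [5, 6] excluded cycling by means of strongly feasible bases and gave entering rules with polynomial stalls. On a network $(N,A)$, the cyclic scanning rules LRC and LRS give the bounds $|N||A|$ and $|N|^2$ (see [1, 6]). Goldfarb, Hao and Kai [10] obtained $k(k+1)/2$, where $k$ is the number of degenerate basic arcs.

The known linear bounds rely on a guide computed beforehand. Ahuja, Orlin, Sharma and Sokkalingam [2] need at most $k$ degenerate pivots when a negative cost augmenting cycle is supplied. Kabadi and Punnen [11] extended this to totally unimodular programs, and Kukharenko and Sanità [12] to all linear programs. Sanità [14] treats an optimal vertex, with an optimal dual solution as the guide.

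Aghababazadeh and Rostamy-Malkhalifeh [1] sought the bound $k$ from a rule like LRC or LRS, with no guide, and announced such a rule. However, its set of admissible arcs is described through the dual values of the last tree of the stall, which are not available when the pivots are chosen. This leaves open how short a stall can be made by pricing arcs alone.

We answer this for the pricing rules of Definition 2.1, exactly in the deterministic case and up to a polylogarithmic factor in the randomized case.

- Every deterministic pricing rule can be forced to make $k(k+1)/2$ consecutive degenerate pivots, whatever its memory and its leaving rule (Theorem 4.1). Hence no such rule has the bound announced in [1] when $k\ge2$.
- Randomization leaves a quadratic lower bound for rules that keep strongly feasible bases and see only which arcs are eligible, together with their order at each component (Theorem 5.1).
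- A randomized pricing rule that also chooses the leaving arc makes $O(k\log^5k)$ degenerate pivots per stall in expectation (Theorem 6.4).

These results count pivots, and we claim no gain in running time. The new rule does not preserve strong feasibility, and it computes shortest paths on approximate costs. The restriction on information is essential, since with unrestricted arithmetic on exact costs one can compute a guide first. For the same reason, the lower bound of Theorem 4.1 places no limit on the encoding length of the costs.

Disser, Loho, Maat and Mosis [7] also classify rules by the information they use, and prove lower bounds on whole runs for rules with limited memory. Our adversary is in the spirit of Erickson's [8] for linear decision trees with few terms per test. The new rule discards arcs scale by scale, an idea that goes back to Tardos [15]. Its candidate list is built on the separator hierarchy of Bernstein, Probst and Wulff-Nilsen [3].

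## 2 Network simplex algorithm at a degenerate flow

Let $(N,A)$ be a connected directed network, possibly with parallel arcs. The problem is

$$\min\sum_{e\in A}c_ex_e\quad\text{s.t.}\quad\sum_{e\text{ leaving }v}x_e-\sum_{e\text{ entering }v}x_e=b_v\ \ (v\in N),\qquad x\ge0 .$$

For a potential $p$ on the nodes and an arc $e=(u,v)$, put $c^p_e=c_e-p_u+p_v$. A basis is a spanning tree. Its dual vector $w$ vanishes at the root and satisfies $c^w_e=0$ on basic arcs. The reduced cost is $r_e=c^w_e$, and $e$ is *eligible* if $r_e<0$.

Fix a feasible basis with $k\ge1$ arcs of zero flow. Deleting these arcs leaves $n=k+1$ *components*, which stay the same throughout the stall. After subtracting a known potential from the costs, we may assume that all arcs of positive flow have cost zero. The dual values are then constant on components.

Contract the components, and let $D$ be the resulting digraph of zero-flow arcs, with node set $V$. The basis becomes a spanning tree $T$ of $D$. The flow is optimal exactly when $D$ has no negative directed cycle, loops included. The *cycle of* a nonbasic arc $e$ is the cycle in $T+e$, oriented along $e$. We use three standard properties.

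**Property 1:** A pivot on an eligible arc is degenerate exactly when its cycle has a backward arc, and then any backward arc may leave. Otherwise its cycle is a negative directed cycle, and the pivot improves the flow or proves unboundedness. We call this an *escape*.

**Property 2:** For every potential $p$,

$$r_e=c^p_e+\sum_{f\text{ forward}}c^p_f-\sum_{f\text{ backward}}c^p_f, \tag{1}$$

where $f$ runs over the tree arcs on the cycle of $e$.

**Property 3:** The basis is strongly feasible when all arcs of $T$ point towards the root. Then $w_v$ is the cost of the tree path from $v$ to the root. A degenerate pivot on $e=(u,v)$ that preserves strong feasibility removes the tree arc leaving $u$, and lowers $w$ by $|r_e|$ on the subtree of $u$.

**Definition 2.1** A *pricing rule* knows the network, the flow, the basis and the costs of the basic arcs, and remembers all it has seen. It obtains further information by two kinds of query.

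- **(Q1)** For an arc $e$: the sign of $r_e$ and, if $r_e\ne0$, the integer $\lfloor\log_2|r_e|\rfloor$.
- **(Q2)** For arcs $e,f$ and reals $\alpha,\beta,\gamma$ of its choice: the sign of $\alpha r_e+\beta r_f+\gamma$.

The number of queries at each basis has a bound that may depend on the network but not on the costs. For all real costs, the rule enters only eligible arcs, removes only blocking arcs, and stops only when no arc is eligible.

The rules of Dantzig, Bland and Zadeh are pricing rules. So are LRC, LRS, steepest edge, Devex and their partial pricing variants. For a randomized rule, the costs are fixed before the random choices are made.

## 3 The upper bounds given by earlier methods

The three bounds in this section are known. We prove them in order to check that pricing is enough to attain them. The first is due to [10].

**Theorem 3.1** *From a strongly feasible basis, a deterministic pricing rule ends the stall within $k(k+1)/2$ degenerate pivots.*

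**Proof.** Sweep through the nodes of $D$ repeatedly. At each node, enter an outgoing arc of least reduced cost if it is eligible, and preserve strong feasibility. By Property 3 the stall is finite. Let $T^*$ and $w^*$ be its last tree and dual vector, and call $u$ *final* once $w_u=w^*_u$. The root is final, and no degenerate pivot is made at a final node.

If some node is not final when a sweep begins, then some non-final node $u$ has a final successor $v$ in $T^*$. The arc $(u,v)$ of $T^*$ has reduced cost $w^*_u-w_u$. So $u$ is final after its visit, unless the stall has ended. Hence sweep $i$ contains at most $k-i+1$ degenerate pivots. ∎

The second is the bound of [2], with the argument of [11, 12].

**Theorem 3.2** *Given a negative directed cycle of $D$, a pricing rule escapes from any tree $T$ after at most $k$ degenerate pivots.*

**Proof.** Keep a circulation $y\ge0$ of negative cost in $D$, starting with the given cycle. Since $\sum r_ey_e<0$, some eligible arc $e$ has $y_e>0$. Enter it. If this is not an escape, remove a backward arc $f$ with least $y_f$, and add $y_f$ units around the cycle of $e$ to $y$. Then $y$ remains nonnegative and of negative cost, and it vanishes on $f$. The number of nonbasic arcs in its support falls by one. This number starts at $k+1$ or less and is always positive. ∎

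The third is the network case of [14, Lemma 5], which follows Fukuda and Terlaky [9].

**Theorem 3.3** *Given a potential $p$ with $c^p\ge0$ on $D$, a pricing rule reaches an optimal basis from any tree $T$ within $k$ pivots.*

**Proof.** For $e=(u,v)$, the number
$$g_e=c^p_e-r_e=(w_u-p_u)-(w_v-p_v)$$
is known to the rule. If $e$ is eligible, then $g_e>0$ and $t_e=1+r_e/g_e$ lies in $[0,1)$. Use (Q2) to find an eligible $e$ with least $t_e$. By (1), its cycle has a backward arc $f$ with $c^p_f>0$. Exchange $e$ and $f$.

The cost of $e$, and hence $t_e$, is now known. With $w$ and $r$ taken before the exchange, replace $p$ by $p+t_e(w-p)$. This replaces $c^p$ by $(1-t_e)c^p+t_er$, which is nonnegative and vanishes on $e$. The number of tree arcs with positive $c^p$ has fallen by one. When it is zero, (1) shows that no arc is eligible. ∎

## 4 The lower bound for deterministic pricing rules

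Let $\Gamma$ be a connected simple graph on $\{0,\dots,k\}$. Form $D$ as follows. Replace each edge $\{u,v\}$ by the *pair* of arcs $(u,v)$ and $(v,u)$. Then add $k$ further *starting arcs*, which follow a spanning tree of $\Gamma$ and point towards the root $0$.

This digraph is the contraction of an assignment network $N(\Gamma)$. Split each node $v$ into a unit source $v'$ and a unit sink $v''$, joined by an arc of cost zero and flow one, and let each arc $(u,v)$ run from $u'$ to $v''$. The arcs of flow one and the starting arcs form a strongly feasible basis with $k$ degenerate arcs.

**Theorem 4.1** *Let $\Gamma$ have $h$ edges, and start a deterministic pricing rule at this basis.*

*(a) For some rational costs, it makes at least $h$ consecutive degenerate pivots.*

*(b) If $h>k$, then for some rational costs under which the flow is not optimal, it makes at least $h-k$.*

**Proof.** We choose the costs while answering the queries. A pair is *open* until one of its arcs enters. All other arcs are *closed*, and their costs are fixed. We keep a rational potential $\pi$ and a rational $\varepsilon>0$. A *completion* is a choice of costs on the open arcs with

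$$|c_{uv}-(\pi_u-\pi_v)|<\varepsilon\qquad\text{and}\qquad c_{uv}+c_{vu}>0 .$$

We maintain two conditions.

- (A) Every closed arc has $c^\pi_e>0$.
- (B) Every completion agrees with all answers given so far.

At first $\pi=0$, $\varepsilon=1$, and the starting arcs cost $1$. Both conditions persist if we move $\pi$ by a sufficiently small amount and then make $\varepsilon$ sufficiently small, because every new completion is also an old one.

Basic arcs are closed, so $w$ is determined. A query therefore concerns an affine function $\phi$ of the costs of at most two open arcs.

*Case 1:* $\phi$ is constant. The answer is determined.

*Case 2:* $\phi=\alpha(c_{uv}+c_{vu})+\gamma$ for an open pair, with $\alpha\neq0$. This occurs only in (Q2). If $\gamma=0$, all completions give the sign of $\alpha$. Otherwise they all give the sign of $\gamma$ once $\varepsilon$ is small.

*Case 3:* Neither of these holds. Substitute $\pi_u-\pi_v$ for each open cost $c_{uv}$. The result is a nonconstant function of $\pi$, since the forms $\pi_u-\pi_v$ of two different edges are linearly independent. Move $\pi$ slightly so that its value is neither $0$ nor $\pm2^j$ for an integer $j$. Once $\varepsilon$ is small, all completions give the same answer.

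When an arc of an open pair enters, close the pair by giving both of its arcs $c^\pi_e=\varepsilon/2$. This preserves (A) and (B).

Suppose that the rule has finished its queries at some basis, and that a pair $\{u,v\}$ is still open. Under the completion with $c^\pi_e=\varepsilon/2$ on all open arcs, every directed cycle is positive. By (B) and Property 1, the rule cannot escape.

Nor can it stop. After a small move of $\pi$, the number $\pi_u-\pi_v-w_u+w_v$ is nonzero. For small $\varepsilon$, one arc of the pair is then eligible under every completion.

Hence the rule makes a degenerate pivot. Each pivot closes at most one pair, and fixing a rational completion after $h$ pivots proves (a).

For (b), halt the construction when pivot number $h-k$ has been announced, before closing its pair. At least $k+1$ pairs are open, so their edges contain a cycle of $\Gamma$. Orient this cycle. Give its arcs $c^\pi_e=-\varepsilon/4$, and give all other open arcs $c^\pi_e=\varepsilon/2$. This is a completion with a negative directed cycle. ∎

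Taking $\Gamma$ complete and using Theorem 3.1 gives the exact value.

**Corollary 4.2** *Among deterministic pricing rules started at strongly feasible bases with $k$ degenerate arcs, the least possible worst-case length of a stall is $k(k+1)/2$.*

## 5 The lower bound for rules that compare within components

A *component rule* keeps the basis strongly feasible. Its only information on the costs is the set of eligible arcs, together with the order of the reduced costs among eligible arcs that leave the same component. It may have unlimited memory. LRC and LRS are component rules, whatever scanning order is used.

**Theorem 5.1** *Every randomized component rule makes at least $k(k+3)/4$ consecutive degenerate pivots in expectation on some instance.*

**Proof.** Take $N(\Gamma)$ with $\Gamma$ complete and with starting arcs $(v,0)$. Let $v_0=0$, and let $v_1,\dots,v_k$ be a uniformly random order of the other nodes. Put $a_s=(k+1)(k+1-s)$. The starting arc of $v_s$ costs $a_s$, and the other costs are

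$$c(v_s,v_t)=\begin{cases}a_s-t-1,& t\le s-2,\\ 0,& t=s-1,\\ a_1,& t>s.\end{cases}$$

All costs are nonnegative, so every pivot is degenerate.

In *phase* $t$, where $0\le t<k$, the tree contains the zero-cost path $v_t,\dots,v_0$. Every other node is *waiting*, and is attached directly to this path by an arc of positive cost. The run begins in phase $0$. A waiting node $v_s$ has $a_s-k\le w_{v_s}\le a_s$.

No arc leaving a node of the path is eligible. No arc $(v_s,v_q)$ between waiting nodes is eligible either. If $q<s$, then $w_{v_q}\ge a_q-k>a_s$. If $q>s$, then the arc costs $a_1\ge a_s$.

For a waiting node, list its starting arc and then its arcs to $v_0,\dots,v_t$. Their costs strictly decrease along the list, and the eligible ones are those after its current tree arc. Thus nothing seen in phase $t$ depends on the order of the waiting nodes. Phase $t$ ends exactly when the zero-cost arc $(v_{t+1},v_t)$ enters.

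Fix the random choices of the rule. Given the history at the start of phase $t$, the node $v_{t+1}$ is uniform among the $k-t$ waiting nodes. The rule enters the last arcs of their lists in a fixed order until it meets $v_{t+1}$. This takes at least $(k-t+1)/2$ pivots on average. The sum over $t$ is $k(k+3)/4$, so some fixed order of the nodes gives at least this expectation. ∎

## 6 The new method for anti-stalling

The new rule estimates each cost with an error that is small compared with the cheapest directed cycle through the arc. Arcs are retired in decreasing order of this quantity. Pivots serve to keep the reduced costs of the remaining arcs small, so that a few leading bits give the required accuracy. Entering arcs come from a short random list.

The reduced cost of a loop of $D$ is constant during the stall, and an eligible loop gives an immediate escape. So assume that no loop is eligible. For each ordered pair of distinct nodes joined by an arc, use (Q2) to select one cheapest such arc. Let $E$ be the set of selected arcs and put $m=|E|$, so that $k\le m<n^2$.

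Let $\mu\ge0$ be least such that the costs $c_e+\mu$ give no negative directed cycle in $E$. The *height* of $e\in E$ is

$$\ell(e)=\min\{c(W)+\mu|W| : W\subseteq E\text{ is a directed cycle through }e\},$$

with $\ell(e)=\infty$ if there is no such cycle. The rule knows neither $\mu$ nor $\ell$. A *lower set* is a set $G=\{e\in E:\ell(e)\le\tau\}$ with $0\le\tau<\infty$. If it is nonempty, $\Lambda(G)$ denotes its largest height.

**Property 4:** Let $G$ be a lower set. The height of each $e\in G$ is attained by a cycle inside $G$, because all arcs of a minimizing cycle have height at most $\ell(e)$. If $\mu>0$, then $G$ contains a cycle of mean cost $-\mu$, because the arcs of such a cycle have height zero.

**Theorem 6.1** *Let $G$ be a nonempty lower set, and let $H\subseteq G$ have the same strong components as $G$. Suppose that no eligible arc of $H$ has a backward arc outside $G$ on its cycle. Then*

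$$|r_e|\le n^2\,(\Lambda(G)+\mu)\qquad\text{for all }e\in G .$$

**Proof.** Put $\sigma=\Lambda(G)+\mu$, and choose $\pi$ with $c^\pi\ge-\mu$ on $E$. This inequality also holds on $T$, since $E$ contains a cheapest arc parallel to each tree arc. For $e\in G$, summing the nonnegative numbers $c^\pi_f+\mu$ around a minimizing cycle gives $c^\pi_e+\mu\le\ell(e)$. Hence $|c^\pi_e|\le\sigma$ on $G$.

Let $e=(u,v)\in H$. Either $r_e\ge0$, or each of the at most $n$ signed terms in (1) is at least $-\sigma$. So $r_e\ge-n\sigma$. With $y=w-\pi$ we obtain

$$y_u-y_v=c^\pi_e-r_e\le(n+1)\sigma .$$

Now let $e=(u,v)\in G$. By Property 4 its ends lie in one strong component. They are therefore joined in both directions by paths of at most $n-1$ arcs of $H$. Thus $|y_u-y_v|\le(n^2-1)\sigma$, and $|r_e|\le n^2\sigma$. ∎

### 6.1 The candidate list

We need such a set $H$ for each member of a decreasing sequence of sets $G$, with few arcs in total. The separator hierarchy in the next proof is that of [3], which develops [4], and the random centers come from Roditty and Zwick [13]. We add a random order on the arcs and count the distinct arcs that are ever used.

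**Theorem 6.2** *Given an order of $V$ and an order of $E$, there is a procedure that receives sets $E\supseteq G_0\supseteq G_1\supseteq\cdots$ one at a time and returns sets $H_j\subseteq G_j$ with the same strong components as $G_j$. If the two orders are independent and uniformly random, and the sequence does not depend on them, then the expected size of $\bigcup_jH_j$ is $O(n\log^5n)$.*

**Proof.** Put $\lambda=\lceil\log_2n\rceil$, $\varphi=1/(2\lambda)$ and $\Delta=4\lambda^2$. Write $G$ for the current digraph.

*The hierarchy.* We keep node sets $V=S_0\supseteq S_1\supseteq\dots\supseteq S_{\lambda+1}$. All but $S_0$ start empty, and they only grow. Let $P_i$ be the partition of $V$ into the singletons of $S_i$ and the strong components of $G-S_i$. Then $P_i$ refines $P_{i+1}$, and each $P_i$ becomes finer with time. After receiving a new $G$, we establish the following for $i=0,\dots,\lambda$ in turn.

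$(*)$ For any nodes $u,v$ of a class $C\in P_{i+1}$, some path from $u$ to $v$ in $G[C]$ contains at most $\Delta$ nodes of $S_i$.

Suppose that $C,u,v$ violate $(*)$. For $x\in C$, let $\operatorname{dist}(x)$ be the least number of nodes of $S_i$ on a path from $u$ to $x$ in $G[C]$. Let $L_t$ be the set of nodes of $S_i\cap C$ at distance $t$. Let $a_t$ and $b_t$ count the nodes of $S_i\cap C$ at smaller and at larger distance, respectively. The sets $L_1,\dots,L_{\Delta+1}$ are nonempty.

Some $t$ with $2\le t\le\Delta$ satisfies

$$|L_t|\le\varphi\min(a_t,b_t). \tag{2}$$

Otherwise each such $t$ has $a_{t+1}>(1+\varphi)a_t$ or $b_{t-1}>(1+\varphi)b_t$. The numbers involved are monotone in $t$ and lie between $1$ and $n$. Since $(1+\varphi)^{2\lambda^2}\ge n$, each alternative occurs at most $2\lambda^2-1$ times. This cannot cover $\Delta-1$ values of $t$.

Add this $L_t$ to $S_{i+1}$, and repeat until $(*)$ holds. All these choices are made by a fixed convention that ignores the two given orders.

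Let $U=\{x\in C:\operatorname{dist}(x)<t\}$ and $U'=C\setminus(U\cup L_t)$. No arc goes from $U$ to $U'$. So each new class inside $C$ lies in $U$, lies in $U'$, or is a singleton of $L_t$. One of $U,U'$ has at most $|C|/2$ nodes. Charge $\varphi$ to each node of $S_i$ in that set. By (2), this pays for $L_t$.

The class in $P_{i+1}$ of a charged node has at least halved, so each node is charged at most $\lambda$ times for this $i$. Therefore $|S_{i+1}|\le|S_i|/2$ at all times. In particular $S_{\lambda+1}$ stays empty, and $P_{\lambda+1}$ consists of the strong components of $G$.

*The list.* For $0\le i\le\lambda$ and $C\in P_{i+1}$, let the *center* $z$ be the first node of $C$ in the node order. For $x\in C$, let $d(x)\le\Delta$ be the least number of nodes of $S_i$ on a path from $x$ to $z$ in $G[C]$.

Consider a class $X\in P_i$ inside $C$ with $z\notin X$. Let $d_X$ be the least value of $d$ at the head of an arc from $X$ to $C\setminus X$. The arcs attaining this value are the *candidates* of $X$. Put into $H$ the first candidate in the arc order. Do this for all $i$, $C$ and $X$, and do it again with all directions reversed.

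If $X$ is a singleton of $S_i$, then $d=d_X+1$ on $X$. Otherwise $d=d_X$ on $X$. So $d$ does not increase along a chosen arc, and it decreases when the arc leaves a node of $S_i$. A cycle of chosen arcs among the classes would thus pass through distinct strong components of $G-S_i$ and avoid $S_i$, which is impossible. Hence the chosen arcs lead from every class inside $C$ to the class of $z$. The reversed construction leads from the class of $z$ to every class inside $C$.

The classes of $P_0$ are singletons. By induction on $i$, the nodes of each class of $P_i$ are mutually reachable in $H$. So $H$ and $G$ have the same strong components.

*The count.* We use a standard fact. In a fixed decreasing chain of subsets of a randomly ordered set of size $q$, the expected number of distinct first elements is at most $1+\ln q$. To see this, refine the chain so that elements are removed singly until none remains. A first element stays first until it is removed, and the element removed from a set of size $t$ is first with probability $1/t$.

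Fix $i$ and a direction. The sets that ever occur in $P_i$ form a laminar family, so there are fewer than $2n$ of them. They do not depend on the two orders. Fix one of them, $X$. The classes of $P_{i+1}$ containing $X$ form a fixed decreasing chain, so $X$ meets at most $1+\ln n$ centers in expectation. For each center there are at most $\Delta+1$ values of $d_X$.

Compare two times at which $X$ has the same center and the same value $d_X$. Between them $G$ and $C$ shrink and $S_i$ grows, so no value of $d$ decreases. A later candidate thus had a head of value at most $d_X$ at the earlier time. By the minimality of $d_X$, it was already a candidate then.

Consequently the candidate sets belonging to one triple $(X,z,d_X)$ form a decreasing chain. Given the node order, this chain does not depend on the arc order. It contributes at most $1+\ln m$ distinct arcs in expectation. The expected total is at most

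$$2(\lambda+1)\cdot2n\cdot(1+\ln n)(\Delta+1)(1+\ln m)=O(n\log^5n).\qquad∎$$

### 6.2 The entering and leaving variable rule

Put $\eta=1/(100n^9)$ and $\delta=6\eta n^3$. At the start of each stall, draw independently a uniform order of $V$, a uniform order of $E$, and numbers $\rho_0,\dots,\rho_m$ uniform in $[1/4,1/2]$. Use (Q1) and $w$ to obtain a lower bound $\hat c_e\le c_e$ for every $e\in E$. Let $G$ be the set of arcs that lie on a directed cycle in $E$.

Round $j=0,1,\dots$ consists of the following steps.

**Step 1.** If $G$ is empty, go to Step 6. Otherwise give $G$ to the procedure of Theorem 6.2 and receive $H$.

**Step 2.** While some eligible arc of $H$ has a backward arc outside $G$ on its cycle, enter the former and remove the latter.

**Step 3.** Let $M=\max_{e\in G}|r_e|$. If $M=0$, the costs on $G$ are known from $w$. In that case set $\hat c=c$ on $G$ and go to Step 6. Otherwise obtain $\varepsilon=\eta\,2^{\lfloor\log_2M\rfloor}$ by (Q1). By bisection with (Q2), update $\hat c$ on $G$ so that $c_e-\varepsilon\le\hat c_e\le c_e$. This takes $O(\log n)$ queries per arc.

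**Step 4.** If $G$ has a directed cycle that is negative for the costs $\hat c_e+\varepsilon$, then it is negative for $c$. Finish by Theorem 3.2.

**Step 5.** For $e\in G$, compute the least cost $\hat\ell(e)$ of a directed cycle through $e$ in $G$ under the costs $\hat c+\varepsilon$. Put $q(e)=\hat\ell(e)/\max_G\hat\ell$. Call $\rho\in[1/4,1/2]$ *clear* if $|q(e)-\rho|>\delta$ for all $e\in G$. Take $\rho=\rho_j$ if it is clear, and any clear number otherwise. Retire from $G$ the arcs with $q(e)>\rho$, and begin the next round.

**Step 6.** Compute a potential $p$ with $\hat c^{\,p}\ge0$ on $E$, and finish by Theorem 3.3.

**Theorem 6.3** *For every outcome of the random choices, all steps can be carried out. Step 5 replaces $G$ by the strictly smaller lower set $\{e:\ell(e)\le\rho\Lambda(G)\}$. In Step 6, $c^p\ge0$ holds on all of $D$.*

**Proof.** The initial $G$ is a lower set. Suppose that Step 5 is reached with a lower set $G$, and write $\Lambda=\Lambda(G)$.

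Step 4 found no cycle, so $c+\varepsilon$ gives no negative cycle in $G$. Property 4 yields $\mu\le\varepsilon$. Theorem 6.1 applies after Step 2 and gives

$$0<\varepsilon\le\eta M\le\eta n^2(\Lambda+\varepsilon).$$

Therefore $\Lambda>0$ and

$$\varepsilon\le2\eta n^2\Lambda. \tag{3}$$

For $e\in G$, both $\hat c_e+\varepsilon$ and $c_e+\mu$ lie in $[c_e,c_e+\varepsilon]$. By Property 4 and (3),

$$|\hat\ell(e)-\ell(e)|\le n\varepsilon\le\kappa\Lambda,\qquad\text{where }\kappa=2\eta n^3\le1/3 .$$

Hence $\max_G\hat\ell\ge(1-\kappa)\Lambda>0$, and

$$\left|q(e)-\frac{\ell(e)}{\Lambda}\right|\le\frac{2\kappa}{1-\kappa}\le\delta. \tag{4}$$

The numbers that are not clear have total measure at most $2\delta m<1/4$, so a clear number exists. For a clear $\rho$, (4) shows that the retired arcs are exactly those with $\ell(e)>\rho\Lambda$. They include an arc of height $\Lambda$. This proves the assertion on Step 5.

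A retired arc has $\ell(e)>\Lambda/4$, and its estimate is never changed again. By (3),

$$0\le c_e-\hat c_e\le8\eta n^2\ell(e)\le\ell(e)/n. \tag{5}$$

When Step 6 is reached, all remaining arcs of $G$ have reduced cost zero and exact estimates. In particular $G$ has no negative cycle, so $\mu=0$ by Property 4.

Let $W\subseteq E$ be a directed cycle. Each of its arcs belonged to the initial $G$ and has $\ell(e)\le c(W)$. By (5),

$$\hat c(W)\ge c(W)-|W|\,\frac{c(W)}n\ge0 .$$

So a shortest path computation gives the required $p$, and $c^p\ge\hat c^{\,p}\ge0$ on $E$. Every other arc of $D$ is a loop that is not eligible, or is parallel to an arc of $E$ and at least as costly. ∎

### 6.3 The upper bound for the new rule

**Theorem 6.4** *Consider an uncapacitated minimum cost flow problem with real costs, and any feasible basis with $k\ge2$ degenerate arcs. The rule of Section 6.2 is a pricing rule, and its number of queries per stall is polynomial in the size of the network. It escapes or reaches an optimal basis after*

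$$O(k\log^5k)$$

*degenerate pivots in expectation, and always after at most $m+k$.*

**Proof.** By Theorem 6.3 there are at most $m+1$ rounds. Let $G_j$ and $H_j$ be the sets used in round $j$. In Step 2, an arc can enter only while it belongs to $G$, and can leave only while it does not. Since $G$ shrinks, each arc enters at most once in all executions of Step 2 together. These executions thus make at most $|\bigcup_jH_j|\le m$ pivots. The finish adds at most $k$.

Outside Step 2, a round uses $O(m\log n)$ queries. Each search for an entering arc uses $O(|A|)$. This proves the bound on queries.

Theorem 6.2 cannot yet be applied to $(G_j)$. The rounding errors depend on the trees visited, and hence on the two random orders. We therefore compare $(G_j)$ with a sequence that does not depend on them.

Put $G_0^*=G_0$. As long as $G_j^*$ is nonempty and $\Lambda(G_j^*)>0$, put

$$G^*_{j+1}=\{e:\ell(e)\le\rho_j\Lambda(G^*_j)\}.$$

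This sequence has at most $m$ steps and depends only on the instance and the numbers $\rho_j$. Let $H^*_j$ be the sets that the procedure of Theorem 6.2 returns on it, with the same two orders. Conditioning on the $\rho_j$ gives

$$\mathbb E\,\Big|\bigcup_jH^*_j\Big|=O(n\log^5n).$$

Let $\mathcal B$ be the event that $|\ell(e)/\Lambda(G^*_j)-\rho_j|\le2\delta$ for some step $j$ and some $e\in G^*_j$. The set $G_j^*$ is independent of $\rho_j$, and $\rho_j$ has density $4$. Hence

$$\Pr(\mathcal B)\le16\,\delta m^2\le96\,\eta n^7\le n^{-2}.$$

Suppose that $\mathcal B$ does not occur, that $G_j=G_j^*$, and that round $j$ reaches Step 5. By (4), $\rho_j$ is clear. Theorem 6.3 then gives $G_{j+1}=G^*_{j+1}$. By induction, $G_j=G_j^*$ and $H_j=H^*_j$ in all rounds that are executed. The expected number of degenerate pivots is therefore at most

$$\mathbb E\,\Big|\bigcup_jH^*_j\Big|+m\Pr(\mathcal B)+k=O(k\log^5k).\qquad∎$$

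**Corollary 6.5** *A deterministic pricing rule, which chooses the leaving arc, ends every stall within $m+k$ degenerate pivots. On a planar network this is at most $7k$. For every even $m$ with $2k\le m\le k(k+1)$, each deterministic pricing rule needs at least $m/2$ degenerate pivots on some instance with these values of $k$ and $m$.*

**Proof.** Fix the random choices arbitrarily. The bound $m+k$ holds for every outcome, also when $k=1$. A contraction of a planar network is planar, so at most $3k$ unordered pairs of nodes of $D$ are adjacent, and $m\le6k$. The lower bound is Theorem 4.1(a) with $h=m/2$. ∎

**Remark 6.6** If the flow is not optimal, Step 6 is never reached, and the rule needs less information. Cycles have the same cost under $r$ as under $c$, and Steps 4 and 5 are invariant under scaling. So one may take $\varepsilon=\eta M$ and estimate only the ratios $r_e/M$. The bound $O(k\log^5k)$ is then attained using only signs of $\alpha r_e+\beta r_f$ with integers $|\alpha|,|\beta|\le100n^9$. By Theorem 4.1(b), every deterministic pricing rule needs at least $k(k-1)/2$ degenerate pivots at some non-optimal flow.

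## 7 Conclusion

For deterministic pricing rules started at strongly feasible bases, $k(k+1)/2$ is the exact optimum for the worst-case length of a stall. Randomizing a component rule still leaves quadratic stalls. With randomization, finer pricing and control of the leaving arc, the expected length falls to $O(k\log^5k)$, which is within a polylogarithmic factor of the bound sought in [1]. We have not decided whether a randomized pricing rule can achieve $O(k)$, or whether a near-linear bound is possible while all bases remain strongly feasible.
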